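# REPEATED ROTATION FREQUENCIES AND EXACT SAMPLING IN NEURAL LEARNING ON LIE GROUP

Claude

*Autonomous unpublished manuscript*

Fiori's theory of learning on Lie group lets the common length of a layer's orthogonal weight vectors vary in time. This leaves room for a plain gradient step of finite size to preserve the constraint exactly. We determine the shapes of real layers for which a nontrivial criterion with Lipschitz gradient has this property at every state and for every step-size. The answer comes from a general result on functions with Lipschitz gradient on SO(p): we find all multiplicity patterns that the rotation frequencies of the gradient can maintain over the whole group. A repeated frequency is either double, with p even, or it is the smallest frequency and its multiplicity and the dimension of the kernel add up to four. Every pattern obeying this rule is realized by a smooth function. It follows that, with p ≥ 2 inputs and q neurons, exact sampling is possible precisely for q = 1, for q = 2 with p even, and for (p,q) = (4,4), (7,3), (8,4), (8,8). The list is the same throughout the standard one-parameter family of metrics, except for the canonical metric, which adds (4,3), (8,5), (8,6) and (8,7).

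*Keywords*: Learning with orthonormality constraints; Lie group; Stiefel manifold; vector cross product; Bott periodicity.

## 1. Introduction

Learning rules with orthonormality constraints are usually designed in continuous time. Once sampled, they leave the constraint set, and a matrix correction is applied. On the Stiefel manifold some correction is unavoidable, because that manifold lies on a sphere and contains no segment.

Fiori [1] works with a larger parameter space, in which the weight vectors are orthogonal and have a common length that is free to change. He characterizes the criteria whose ordinary gradient flow stays in this space, and later remarks that sampling destroys the property [1, Theorem 1 and Sec. 5.1]. The larger space, however, contains straight lines. We therefore ask whether a criterion can have its gradient pointing along such a line at every state.

This turns out to mean that the skew-symmetric matrix generating the motion has a single rotation frequency. We are thus led to a wider question: which coincidences among these frequencies can a criterion maintain everywhere? Theorem 2 answers the wider question, and Theorem 4 answers the first.

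### 1.1. *Formalization of the two questions*

Let $1\le q\le p$ and $p\ge2$. Define

$$\mathrm{St}(p,q)=\{M\in\mathbb R^{p\times q}\mid M^TM=I_q\},\qquad \mathcal H=\bigcup_{m>0}m\,\mathrm{St}(p,q).$$

For a criterion $U$, the sampled first-order rule is

$$M\longmapsto M-\eta\nabla U(M).\tag{1}$$

We also consider, for $M\in\mathrm{St}(p,q)$ and $a>0$, the tangent directions

$$V_a=aM(M^T\nabla U-\nabla U^TM)+(I_p-MM^T)\nabla U.\tag{2}$$

These are the gradients for the standard family of metrics [4, 5]. The value $a=1/2$ gives the Euclidean metric. The value $a=1$ gives the canonical metric and the Douglas–Kung rule [2].

Since $(M-\eta V_a)^T(M-\eta V_a)=I_q+\eta^2V_a^TV_a$, every sampled step stays in $\mathcal H$ if and only if

$$V_a^TV_a=c(M)I_q\quad\text{for all }M\in\mathrm{St}(p,q),\tag{3}$$

for some scalar function $c$. We then call $U$ *$a$-exact*. It is *nontrivial* if $V_a$ is not identically zero.

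The generator in the rules of Douglas–Kung and Nishimori [3] is $\nabla UM^T-M\nabla U^T$. Suppose that a matrix in $\mathfrak{so}(p)$ has nonzero eigenvalues $\pm i\lambda_j$, with $\lambda_1>\dots>\lambda_r>0$, and that $i\lambda_j$ has multiplicity $n_j$. We call the $\lambda_j$ its *frequencies* and $\nu=(n_1,\dots,n_r)$ its *pattern*. Its kernel has dimension $k=p-2\sum_jn_j$.

Let $\mathcal S_\nu$ be the set of matrices with pattern $\nu$. Its closure $\overline{\mathcal S}_\nu$ is obtained by allowing $\lambda_1\ge\dots\ge\lambda_r\ge0$. We call $\nu$ *persistent* for a criterion on $\mathrm{SO}(p)$ if the generator lies in $\overline{\mathcal S}_\nu$ at every state and in $\mathcal S_\nu$ at some state. The wider question is which patterns can be persistent.

### 1.2. *Connections to other theories*

Methods that avoid expensive retractions add a term attracting the iterates to the manifold [6], or apply an approximate orthogonalization [7]. They change the algorithm in order to handle arbitrary criteria. Here the algorithm is fixed and the criterion is the unknown.

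Our basic examples are the classical vector cross products. Eckmann and Whitehead [8, 9] determined the dimensions in which continuous cross products exist, and Brown and Gray [10] classified the multilinear ones. Those results concern a unit vector assigned to every orthonormal frame. Our criteria need not be multilinear, and their gradients may vanish on large sets.

The closest geometric work known to us concerns oriented two-planes. Berndt and Suh [12] proved that a hypersurface of the complex quadric with isometric Reeb flow has an "isotropic" normal, and that no such hypersurface exists in odd complex dimension. Loo [13, Lemma 6] found null directions of the shape operator whenever the normal is isotropic. This is an infinitesimal instance of our Lemma 1. In algebraic geometry, hypersurfaces of Grassmannians with rank-one conormals are studied under the name coisotropic [14].

The proofs borrow three ideas. The first is Arnold's principle that a family of Lagrangian planes transverse to a fixed one is topologically trivial [15]. The second is to count copies of the basic representations of SU(2) and SU(3), as in the cancellation of gauge anomalies; the parity count is the one in Witten's anomaly [16]. The third is Moser's deformation method, applied to a minimal-coupling form [17].

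**Notation:** $C^{1,1}$ denotes the functions with locally Lipschitz gradient. We write $\mathrm{Ad}_g\xi=g\xi g^{-1}$ and $\mathrm{ad}_\xi\zeta=[\xi,\zeta]$. On $\mathfrak{so}(p)$ we use $\langle\xi,\zeta\rangle=\frac12\mathrm{tr}[\xi^T\zeta]$. The matrix $I_{p,q}$ consists of the first $q$ columns of $I_p$. The stable orthogonal and unitary groups are denoted by O and U.

## 2. General Results on Gradients on a Compact Lie Group

Let $G$ be a compact matrix Lie group, with an Ad-invariant inner product on its Lie algebra $\mathfrak g$. For $u\in C^{1,1}(G)$, define the gradient $B:G\to\mathfrak g$ by

$$\frac{d}{dt}u(Re^{t\xi})\Big|_{t=0}=\langle B(R),\xi\rangle .$$

### 2.1. *Directions along which the gradient is constant*

By Rademacher's theorem, $B$ is differentiable almost everywhere. At such a point put $D\xi=\frac d{dt}B(Re^{t\xi})|_{t=0}$. The second derivative of $u$ in coordinates is symmetric there, so the commutation rule for left-invariant vector fields gives

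$$\langle D\xi,\zeta\rangle-\langle D\zeta,\xi\rangle=\langle B,[\xi,\zeta]\rangle,\qquad\text{that is,}\qquad D-D^T=\mathrm{ad}_B.\tag{4}$$

We call $R$ *principal* if the rank of $\mathrm{ad}_{B(R)}$ is the largest attained on $G$. The principal points form a nonempty open set. If $G$ is connected and $u$ is real-analytic, almost every point is principal.

Fix a principal point $R_0$ and put $B_0=B(R_0)$. Let $\mathfrak l=\ker\mathrm{ad}_{B_0}$, let $\mathfrak z$ be its center, and put $\mathfrak k=[\mathfrak l,\mathfrak l]$ and $\mathfrak m=\mathfrak l^\perp$. The sum $\mathfrak g=\mathfrak z\oplus\mathfrak k\oplus\mathfrak m$ is orthogonal. Let $K=K(R_0)$ be the compact connected subgroup with Lie algebra $\mathfrak k$.

The map $(\zeta,C)\mapsto\mathrm{Ad}_{e^\zeta}C$ from $\mathfrak m\times\mathfrak l$ to $\mathfrak g$ is a local diffeomorphism at $(0,B_0)$. Near $R_0$ we may therefore write

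$$B(R)=\mathrm{Ad}_{e^{\zeta(R)}}C(R),\tag{5}$$

with $\zeta$ and $C$ Lipschitz. The operator $\mathrm{ad}_{C(R)}$ preserves $\mathfrak l$ and $\mathfrak m$, and is invertible on $\mathfrak m$. Its rank cannot exceed $\dim\mathfrak m$, so it vanishes on $\mathfrak l$. Hence

$$C(R)\in\mathfrak z,\qquad K(R)=e^{\zeta(R)}Ke^{-\zeta(R)}.\tag{6}$$

**Lemma 1**

*If $R_0$ is principal, then $B(R_0\kappa)=B(R_0)$ for every $\kappa\in K(R_0)$.*

**Proof**

At a principal point of differentiability, (5) and (6) show that the range of $D$ lies in $\mathfrak z\oplus\mathfrak m$. Thus $D^T$ vanishes on $\mathfrak k$, and by (4) so does $D$.

Fix $\xi\in\mathfrak k$ and consider the Lipschitz vector field $R\mapsto R\,\mathrm{Ad}_{e^{\zeta(R)}}\xi$ near $R_0$. By (6) and the previous paragraph, the derivative of $B$ along this field vanishes almost everywhere. The local flow is bi-Lipschitz and so preserves null sets. By Fubini's theorem $B$ is constant on almost every trajectory, and by continuity it is constant on all of them.

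On the trajectory through $R_0$ we then have $\zeta=0$, so this trajectory is $R_0e^{t\xi}$. The same argument applies at every point where $B=B_0$. The set of $t$ with $B(R_0e^{t\xi})=B_0$ is therefore open and closed, and equals $\mathbb R$. Finally, $K=\exp\mathfrak k$. □

### 2.2. *A topological constraint*

Let $\mathcal A$ be the restriction of $\mathrm{ad}_{B_0}$ to $\mathfrak m$. It is skew-symmetric and invertible, and it commutes with the orthogonal operators $\rho(\kappa)=\mathrm{Ad}_\kappa|_{\mathfrak m}$, $\kappa\in K$. Let $\mathfrak m^+\subset\mathfrak m\otimes\mathbb C$ be the sum of the eigenspaces of $-i\mathcal A$ with positive eigenvalue, and let $\rho^+$ be the representation of $K$ on $\mathfrak m^+$.

**Theorem 1**

*Let $u\in C^{1,1}(G)$, and let $R_0$ be a principal point at which $B$ is differentiable. For every continuous $f:S^j\to K$, $j\geq 1$, the class of $\rho^+\circ f$ in $\pi_j(\mathrm U)$ lies in the image of $\pi_j(\mathrm O)$.*

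**Proof**

*An invertible family.* By (4), the compression of $D$ to $\mathfrak m$ equals $S+\frac12\mathcal A$ with $S$ symmetric. We claim that

$$X(\kappa)=(\rho(\kappa)-I)S+\tfrac12(\rho(\kappa)+I)\mathcal A\tag{7}$$

is invertible for every $\kappa\in K$.

Take $\xi\in\mathfrak m$, and put $R(t)=R_0e^{t\xi}$ and $\zeta(t)=\zeta(R(t))$. Differentiating (5) at $t=0$ gives

$$(S+\tfrac12\mathcal A)\xi=-\mathcal A\dot\zeta .$$

Let $\tilde R(t)=R(t)e^{\zeta(t)}\kappa e^{-\zeta(t)}$. By Lemma 1 and (6), $B(\tilde R(t))=B(R(t))$. The velocity of $\tilde R$ at $t=0$ is $R_0w\kappa$, where

$$w=\xi+\dot\zeta-\rho(\kappa)\dot\zeta,\qquad \mathcal Aw=X(\kappa)\xi .$$

Suppose that $X(\kappa)\xi=0$. Then $w=0$, so $\tilde R(t)=\tilde R(0)+o(t)$. Since $B$ is Lipschitz, $B(R(t))=B_0+o(t)$. Hence $\dot\zeta=0$ and $\xi=w=0$, which proves the claim.

*A homotopy.* Put $\mathcal J=\mathcal A(-\mathcal A^2)^{-1/2}$ and $\mathcal A_s=\frac s2\mathcal A+(1-s)\mathcal J$ for $0\le s\le1$. Each $\mathcal A_s$ is skew-symmetric, is invertible and commutes with $\rho$. Define

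$$X_s=s(\rho-I)S+(\rho+I)\mathcal A_s,\qquad F_s=X_s+i(1-s)(\rho-I).$$

The operator

$$X_s(\rho-I)^T=s(\rho-I)S(\rho-I)^T+\mathcal A_s(\rho^T-\rho)$$

is symmetric. Consequently

$$F_sF_s^*=X_sX_s^T+(1-s)^2(\rho-I)(\rho-I)^T.$$

For $s<1$, a null vector $v$ of this operator satisfies $\rho^Tv=v$ and $0=X_s^Tv=-2\mathcal A_sv$, so $v=0$. For $s=1$ we have $F_1=X$. Thus $F_s$ is a homotopy of maps $K\to\mathrm{GL}(\mathfrak m\otimes\mathbb C)$.

The map $F_1$ takes real values. The map $F_0$ equals $2i\rho^+$ on $\mathfrak m^+$ and the constant $-2iI$ on the conjugate subspace. Constant invertible factors and constant blocks do not change a stable homotopy class, and the theorem follows. □

## 3. Frequency Patterns on the Orthogonal Group

A criterion $U$ on $\mathrm{St}(p,q)$ lifts to the function $u(R)=U(RI_{p,q})$ on $\mathrm O(p)$. With $R=[M\ M_\perp]$, its gradient is

$$B=R^T(\nabla UM^T-M\nabla U^T)R=\begin{bmatrix}\Omega&-Y^T\\Y&0\end{bmatrix},\tag{8}$$

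where $\Omega=M^T\nabla U-\nabla U^TM$ and $Y=M_\perp^T\nabla U$. Thus $B$ has the same pattern as the generator.

We call a pattern *admissible* if every index $j$ satisfies one of the following conditions:

- $n_j=1$;
- $n_j=2$ and $p$ is even;
- $j=r$, and $(n_r,k)$ is $(3,1)$ or $(4,0)$.

**Theorem 2**

*(i) For every $u\in C^{1,1}(\mathrm{SO}(p))$, the pattern of $B$ is admissible at almost every principal point.*

*(ii) A pattern is persistent for some $u\in C^{1,1}(\mathrm{SO}(p))$ if and only if it is admissible. In that case $u$ may be chosen smooth.*

For example, on SO(9) the pattern $(1,3)$ can be persistent, while $(3,1)$ and $(2,1,1)$ cannot. The proof occupies the next three subsections.

### 3.1. *Necessity*

We use the following standard facts from Bott periodicity [18]:

- $\pi_3(\mathrm{SU}(2))\to\pi_3(\mathrm U)=\mathbb Z$ is an isomorphism, and the image of $\pi_3(\mathrm O)$ is $2\mathbb Z$.
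- $\pi_5(\mathrm{SU}(3))\to\pi_5(\mathrm U)=\mathbb Z$ is an isomorphism, and $\pi_5(\mathrm O)=0$.

Direct sums of representations add the corresponding classes. Since $\mathbb C^3\oplus\overline{\mathbb C^3}$ is the complexification of a real representation, $\mathbb C^3$ and $\overline{\mathbb C^3}$ give opposite classes in $\pi_5(\mathrm U)$.

Take a principal point of differentiability. Let $E_j\subset\mathbb C^p$ be the eigenspace of $B_0$ for $i\lambda_j$, and let $N$ be its complex kernel. As $\mathfrak{so}(p)\otimes\mathbb C=\Lambda^2\mathbb C^p$, we have

$$\mathfrak m^+=\bigoplus_j\big(\Lambda^2E_j\oplus E_j\otimes N\big)\ \oplus\ \bigoplus_{l<j}\big(E_l\otimes E_j\oplus E_l\otimes\overline{E_j}\big).$$

Fix $j$ with $n=n_j\ge2$, and put $d_-=\sum_{l<j}n_l$ and $d_+=\sum_{l>j}n_l$. Under $\mathrm{SU}(E_j)\subset K$, and up to trivial summands, $\mathfrak m^+$ is

$$\Lambda^2E_j\ \oplus\ (k+d_-+2d_+)\,E_j\ \oplus\ d_-\,\overline{E_j}.$$

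Restrict first to a standard SU(2). The summand $\Lambda^2E_j$ contributes $n-2$ copies of $\mathbb C^2$, so the total number of copies is

$$n-2+k+2d_-+2d_+=p-n-2.$$

By Theorem 1 this number is even. In particular, $n=2$ forces $p$ to be even.

If $n\ge3$, restrict to a standard SU(3). Now $\Lambda^2E_j$ contributes $n-3$ copies of $\mathbb C^3$ and one copy of $\overline{\mathbb C^3}$. Theorem 1 gives

$$n-4+k+2d_+=0.\tag{9}$$

Hence $d_+=0$, and $(n,k)$ is $(3,1)$ or $(4,0)$. This proves (i).

If $\nu$ is persistent, the points where $B\in\mathcal S_\nu$ form a nonempty open set. They are principal, because rank cannot increase in a limit. By (i), $\nu$ is admissible.

### 3.2. *Criteria with one frequency*

Let $n<p$. Let $\varphi$ be an alternating $n$-linear form on $\mathbb R^p$ such that $\varphi(m_1,\dots,m_{n-1},\cdot)$ has norm one whenever $m_1,\dots,m_{n-1}$ are orthonormal. The following examples are classical [10, 11]:

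- $n=1$: a linear form of norm one.
- $n=2$, $p$ even: $m_1^TJm_2$, where $J^T=-J$ and $J^2=-I_p$.
- $(p,n)=(7,3)$: the associative form of the imaginary octonions.
- $(p,n)=(8,4)$: the Cayley form.

Regard $\varphi$ as a criterion on $\mathrm{St}(p,n)$. Alternation gives $M^T\nabla\varphi=\varphi I_n$. The last column of $\nabla\varphi$ has norm one, and $\nabla\varphi(MQ)=\nabla\varphi(M)Q$ for $Q\in\mathrm{SO}(n)$. Hence $\nabla\varphi^T\nabla\varphi=I_n$, and in (8) we have

$$\Omega=0,\qquad Y^TY=(1-\varphi^2)I_n.\tag{10}$$

Since $\varphi$ takes the value zero, the pattern $(n)$ is persistent. This realizes every admissible pattern with $r=1$. Constants realize the empty pattern.

### 3.3. *Inserting slower frequencies*

We finish the proof by induction on $r$. Let $\nu=(n,\nu')$ be admissible with $r\ge2$, so that $n\in\{1,2\}$. Section 3.2 gives a smooth $u_0$ on $G=\mathrm{SO}(p)$ with persistent pattern $(n)$.

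The pattern $\nu'$ is admissible in dimension $p'=p-2n$. By induction it is persistent for a smooth function $v$ on $\mathrm{SO}(p')$, whose gradient we denote by $B_v$. After a left translation we may assume that $B_v(I)\in\mathcal S_{\nu'}$. We shall deform the graph of $du_0$ so that a small multiple of $B_v$ appears in the kernel of the gradient.

*Coordinates.* Identify $T^*G$ with $G\times\mathfrak g$, with canonical one-form $\theta=\langle B,R^{-1}dR\rangle$. Let $\Gamma$ be the graph of $du_0$, and choose $(R_0,B_0)\in\Gamma$ with $B_0\ne0$.

In this subsection $K=\mathrm{SU}(n)\times\mathrm{SO}(p')$, with the factors acting on the range and the kernel of $B_0$. The centralizer of $B_0$ is $\mathbb RB_0\oplus\mathfrak k$, and $\mathfrak m$ is its orthogonal complement.

For small $z=(\xi,\zeta,s,t)\in\mathfrak m\times\mathfrak m\times\mathbb R^2$, small $\beta\in\mathfrak k$ and any $\kappa\in K$, put $g=e^\xi e^{sB_0}$, $h=e^\zeta$ and

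$$\Psi(z,\kappa,\beta)=\big(R_0g\kappa h^{-1},\ \mathrm{Ad}_h((1+t)B_0+\beta)\big).$$

The second component determines $(\zeta,t,\beta)$ smoothly, as in (5). The first then determines $(\xi,s,\kappa)$ smoothly, because $g\kappa$ parameterizes a tubular neighborhood of $K$. So $\Psi$ is a diffeomorphism onto an open set. We may assume $|t|<1/2$ there.

Since $u_0$ has persistent pattern $(n)$, we have $\Psi^{-1}(\Gamma)\subset\{\beta=0\}$. Direct substitution gives

$$\Psi^*\theta=\theta_0+\langle\beta,\kappa^{-1}d\kappa\rangle+\sigma,$$

where

$$\theta_0=(1+t)\langle B_0,g^{-1}dg-h^{-1}dh\rangle,\qquad \sigma=\langle\mathrm{Ad}_\kappa\beta,g^{-1}dg\rangle-\langle\beta,h^{-1}dh\rangle .$$

The form $\theta_0$ involves $z$ only.

*Removing $\sigma$.* For $0\le\tau\le1$ put

$$\omega_\tau=d\theta_0+d\langle\beta,\kappa^{-1}d\kappa\rangle+\tau\,d\sigma .$$

At $z=0$, the forms $g^{-1}dg$ and $h^{-1}dh$ take values orthogonal to $\mathfrak k$. The coefficients of $\sigma$ are therefore $O(|z||\beta|)$. So all the $\omega_\tau$ agree with the symplectic form $\omega_1$ at the points of the compact set $\{z=0,\beta=0\}$, and they are symplectic near it.

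Define $Z_\tau$ by $\omega_\tau(Z_\tau,\cdot)=-\sigma$. This field vanishes where $\beta=0$. Its flow $\phi_\tau$ therefore exists up to time one near that compact set, and Cartan's formula gives $\phi_1^*\omega_1=\omega_0$.

We claim that this flow preserves the conjugacy class of $\beta$. Let $f$ be a smooth Ad-invariant function on $\mathfrak k$, so that $[\nabla f(\beta),\beta]=0$. Let $X_f$ be the vector field

$$\dot z=0,\qquad\dot\kappa=\kappa\nabla f(\beta),\qquad\dot\beta=0.$$

It leaves $z$, $\beta$ and $\mathrm{Ad}_\kappa\beta$ unchanged, and $\sigma$ is expressed through these variables alone. Thus $\sigma(X_f)=0$ and $d\sigma(X_f,\cdot)=0$. It follows that $\omega_\tau(X_f,\cdot)=\omega_0(X_f,\cdot)=-df$, and so

$$df(Z_\tau)=\omega_\tau(Z_\tau,X_f)=-\sigma(X_f)=0.$$

Invariant functions separate the orbits of a compact group, which proves the claim.

*The deformation.* Work in the chart $\Psi\circ\phi_1$. There the symplectic form is the product form $\omega_0$, and $\Gamma$ still lies in $\{\beta=0\}$. Write $\kappa=(\kappa',\kappa'')$ and take the Hamiltonian

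$$H=\chi(z)\,\chi_1(\beta)\,v(\kappa''),$$

where $\chi$ and $\chi_1$ are cutoff functions with small supports, equal to one near the origin. Extend $H$ by zero to $T^*G$.

Near $\beta=0$, Hamilton's equations keep $\kappa$ and $\chi(z)$ constant and give $\dot\beta=-\chi(z)(0,B_v(\kappa''))$. After a short time $\varepsilon$, each point of $\Gamma$ in the chart has therefore reached

$$\beta=-\varepsilon\chi(z)\,(0,B_v(\kappa'')).$$

The image of $\Gamma$ is $C^1$-close to $\Gamma$, so it is the graph of a one-form. A Hamiltonian flow changes $\theta$ by an exact form, so this one-form is $du$ for a smooth function $u$.

By the claim, every value of the gradient of $u$ is either a value of the gradient of $u_0$ or conjugate to

$$(1+t)B_0-\varepsilon\chi\cdot(0,B_v(\kappa'')),\qquad |t|<1/2.$$

The second term acts on the kernel of $B_0$, and for small $\varepsilon$ its frequencies are below that of the first. All these values lie in $\overline{\mathcal S}_\nu$. The value at the image of $(R_0,B_0)$ lies in $\mathcal S_\nu$. This completes the proof of Theorem 2. □

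### 3.4. *A case-study on hypersurfaces of Grassmannians*

A tangent vector to the Grassmannian of oriented $q$-planes in $\mathbb R^p$ is represented by a $(p-q)\times q$ matrix $Y$. It is called *isoclinic* if $Y^TY$ is a multiple of $I_q$.

**Theorem 3**

*Let $2\le q\le p/2$. The oriented Grassmannian contains a smooth compact embedded hypersurface without boundary whose normal is everywhere isoclinic if and only if $q=2$ and $p$ is even, or $(p,q)$ is $(7,3)$ or $(8,4)$.*

**Proof**

In the listed cases, (10) shows that $\{\varphi=0\}$ is such a hypersurface.

Conversely, any such hypersurface is two-sided, since the Grassmannian is simply connected. Near it, the gradient of the signed distance is the velocity of a normal geodesic. Geodesics are orbits of one-parameter subgroups of $\mathrm{SO}(p)$, so this velocity remains isoclinic. Composing the signed distance with a bump function gives a smooth criterion with persistent pattern $(q)$. Now apply Theorem 2. □

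For $q=2$ the Grassmannian is the complex quadric of dimension $p-2$, and isoclinic means isotropic in the sense of [12]. For compact embedded hypersurfaces, the nonexistence theorem of Berndt and Suh therefore holds with the assumption on the Reeb flow weakened to isotropy of the normal.

## 4. Exactly Sampled First-Order Learning

In the notation of (8), $V_a=aM\Omega+M_\perp Y$. With $b=a^2$, condition (3) becomes

$$Y^TY-b\,\Omega^2=cI_q.\tag{11}$$

### 4.1. *Exactness forces a single frequency*

**Lemma 2**

*Let $U\in C^{1,1}(\mathrm{St}(p,q))$ be nontrivial and $a$-exact. If $p\ge2q$, every nonzero value of $B$ has pattern $(q)$. If $p<2q$, then $p$ is even, every nonzero value of $B$ has pattern $(p/2)$, and either $p=q$ or $a=1$.*

**Proof**

Work at a point where $B$ is differentiable. By (4), if $\xi$ and $\zeta$ are both orthogonal to the range of $D$, then

$$\mathrm{tr}[B\xi\zeta]=0.\tag{12}$$

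Let $A$ be a traceless symmetric $q\times q$ matrix. By (11), the function $\frac12\mathrm{tr}[A(Y^TY-b\Omega^2)]$ vanishes on all values of $B$. Its gradient with respect to $B$, namely

$$\xi_A=\begin{bmatrix}bW_A&-AY^T\\YA&0\end{bmatrix},\qquad W_A=A\Omega+\Omega A,$$

is therefore orthogonal to the range of $D$. Put $Q=Y^TY$. For two such matrices $A$ and $C$, Eq. (12) reads

$$b^2\mathrm{tr}[\Omega W_AW_C]-\mathrm{tr}[\Omega AQC]-b\,\mathrm{tr}[QAW_C]-b\,\mathrm{tr}[QW_AC]=0.\tag{13}$$

Suppose that $\Omega\ne0$. Choose orthonormal $e_1,e_2$ with $\Omega e_1=\omega e_2$, $\Omega e_2=-\omega e_1$ and $\omega\ne0$.

*First test.* Take $A=e_1e_1^T-e_2e_2^T$ and $C=e_1e_2^T+e_2e_1^T$. Then $W_A=W_C=0$, and (13) gives $-2\omega(c-b\omega^2)=0$. So $c=b\omega^2$ and $Ye_1=Ye_2=0$.

This holds for every such plane. Hence $Y\Omega=0$ at every point of differentiability, and by continuity everywhere. Moreover, $Q$ is $c$ times the orthogonal projector onto $\ker\Omega$.

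*Second test.* Suppose that $Y^Ty=0$ for a unit vector $y$. Differentiating $Y\Omega=0$ gives $y^T\dot Y\Omega=0$ in every direction. For $i=1,2$, let $\xi_i\in\mathfrak{so}(p)$ have lower-left block $ye_i^T$ and zero diagonal blocks. Both are orthogonal to the range of $D$, yet $\mathrm{tr}[B\xi_1\xi_2]=-\omega$. This contradicts (12). Hence

$$p-q=\operatorname{rank}Y=\dim\ker\Omega<q.$$

*Third test.* If $p>q$, choose a unit vector $e_3\in\ker\Omega$. Take $A=e_1e_3^T+e_3e_1^T$ and $C=e_2e_3^T+e_3e_2^T$. Then

$$W_A=\omega(e_2e_3^T-e_3e_2^T),\qquad W_C=-\omega(e_1e_3^T-e_3e_1^T).$$

The four terms of (13) are $-b^2\omega^3$, $-c\omega$, $bc\omega$ and $bc\omega$. Their sum is $(b-1)c\omega$, so $a=1$.

We conclude that $\Omega\neq0$ forces $p<2q$. If $p=q$, then $B^2=\Omega^2=-(c/b)I_p$. If $p>q$, then $a=1$ and $YY^T=cI_{p-q}$, and block multiplication gives $B^2=-cI_p$. In both cases the pattern is $(p/2)$.

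If instead $\Omega=0$ and $B\ne0$, then $Y^TY=cI_q$ with $c>0$. This forces $p\ge2q$, and the pattern is $(q)$.

Since $\overline{\mathcal S}_{(n)}=\mathcal S_{(n)}\cup\{0\}$, the conclusion extends to all points by continuity. □

### 4.2. *The exceptional shapes*

Consider the list of shapes

$$q=1;\qquad q=2\text{ with }p\text{ even};\qquad(p,q)\in\{(4,4),(7,3),(8,4),(8,8)\}.\tag{14}$$

**Theorem 4**

*Let $1\le q\le p$, $p\ge2$ and $a>0$.*

*(i) For $a\ne1$, a nontrivial $a$-exact criterion of class $C^{1,1}$ exists if and only if $(p,q)$ is in (14).*

*(ii) For $a=1$, one exists if and only if $(p,q)$ is in (14) or is one of $(4,3)$, $(8,5)$, $(8,6)$, $(8,7)$.*

*(iii) The shapes (14) are exactly those admitting a criterion, of class $C^{1,1}$ near $\mathcal H$, such that rule (1) maps $\mathcal H$ into $\mathcal H\cup\{0\}$ for every $\eta$, and $\nabla U(M)$ is not a multiple of $M$ for some $M\in\mathcal H$.*

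**Proof**

*Necessity in (i) and (ii).* Restrict $u$ to a component of $\mathrm O(p)$ on which it is not constant, and translate that component to $\mathrm{SO}(p)$. We apply Lemma 2 and Theorem 2.

If $p\ge2q$, the pattern $(q)$ is admissible. So $q=1$, or $q=2$ with $p$ even, or $(p,q)$ is $(7,3)$ or $(8,4)$.

If $p<2q$, the pattern $(p/2)$ is admissible, so $p\in\{2,4,8\}$. In addition, $q=p$ unless $a=1$.

*Sufficiency in (i) and (ii).* For $p\ge2q$, take $U=\varphi$ with $n=q$. By (10) it is $a$-exact for every $a$.

For $p\in\{2,4,8\}$ and $q>p/2$, apply $\varphi$ to the first $n=p/2$ columns of $M$. The lifted function is that of Sec. 3.2, for which the block $Y$ in (10) is square. Hence $B^2=-(1-\varphi^2)I_p$. Since $V_1=RBI_{p,q}$, the criterion is 1-exact. When $q=p$ we have $V_a=aRB$, so it is $a$-exact for every $a$.

*The ordinary gradient.* Suppose that rule (1) has the stated property. Expanding the Gram matrix of $M-\eta\nabla U$ in powers of $\eta$ shows that $M^T\nabla U+\nabla U^TM$ and $\nabla U^T\nabla U$ are both scalar matrices.

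On $m\,\mathrm{St}(p,q)$ we may therefore write $\nabla U=\gamma M+V$, with $\gamma$ scalar and $V$ tangent. The matrix $V^TV=\nabla U^T\nabla U-\gamma^2m^2I_q$ is scalar. So $M\mapsto U(mM)$ is $\frac12$-exact, and it is nontrivial for some $m$. By (i), the shape is in (14).

Conversely, extend a smooth nontrivial $\frac12$-exact criterion to matrices of full rank by $U(M(M^TM)^{-1/2})$. For $M\in\mathrm{St}(p,q)$, the gradient of this extension at $mM$ is $V_{1/2}(M)/m$. The extension thus has the required property. □

### 4.3. *What an exact rule can learn*

Take two neurons, $p$ even and $U=-m_1^TJm_2$. Rule (1) becomes

$$m_1\mapsto m_1+\eta Jm_2,\qquad m_2\mapsto m_2-\eta Jm_1.$$

Orthogonal vectors of length $m$ are sent to orthogonal vectors of squared length $(1+\eta^2)m^2+2\eta\,m_1^TJm_2$. On the Stiefel manifold the minimizers are the pairs with $m_1=Jm_2$, so one neuron is left completely free. The next result shows that such freedom is unavoidable.

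**Theorem 5**

*Let $U\in C^{1,1}(\mathrm{St}(p,q))$ be nontrivial and $a$-exact, and suppose that $n=\min(q,p/2)\ge2$. Then any $n-1$ orthonormal vectors are the first columns of a global minimizer of $U$.*

**Proof**

For $P\in\mathrm{St}(p,n-1)$, let $w(P)$ be the minimum of $u$ over the matrices in $\mathrm O(p)$ whose first columns are $P$. At a matrix $R$ attaining it, the lower-right block of $B(R)$ of size $p-n+1$ vanishes. Hence $\operatorname{rank}B(R)\le2n-2$, and Lemma 2 gives $B(R)=0$.

For each $\xi\in\mathfrak{so}(p)$ it follows that

$$w(e^{t\xi}P)\le u(e^{t\xi}R)\le w(P)+O(t^2),$$

uniformly in $P$. Exchanging the two frames gives $|w(e^{t\xi}P)-w(P)|=O(t^2)$. So $w$ is constant along these curves. Since $\mathrm{SO}(p)$ acts transitively on $\mathrm{St}(p,n-1)$, $w$ is constant. □

## 5. Implementation Issues

Theorem 5 limits what can be gained by redesigning a criterion. For $q\ge2$ and $p\ge3$, no exact $C^{1,1}$ criterion has only finitely many global minimizers, as one wants in principal or independent component analysis. Nor can all its global minimizers span one prescribed proper subspace. This holds even in the exceptional shapes.

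Theorem 2 also bears on the matrix exponential in Nishimori's rule, whose cost is discussed in [1, Sec. 5.3]. If the generator has $r$ frequencies, its exponential is a polynomial in it of degree at most $2r$. One might hope to keep $r$ small by the choice of criterion. However, at almost every principal point a generator of rank $2d$ satisfies

$$r\ge d-2\quad(p\text{ odd}),\qquad r\ge d/2-1\quad(p\text{ even}).$$

The persistent patterns $(1,\dots,1,3)$ and $(2,\dots,2,4)$ attain these bounds.

Finally, regularity on the whole manifold cannot simply be dropped. Let $p\ge2q$, let $\Pi$ be an orthogonal projector of rank $q$, and put $C=M^T\Pi M$. The sum of principal angles $U=\mathrm{tr}[\arccos\sqrt C]$ is continuous. On the dense open set where $0<C<I_q$ it is smooth, with

$$\nabla U=-\Pi M(C-C^2)^{-1/2},\qquad\Omega=0,\qquad Y^TY=I_q.$$

It satisfies (3) on that set in every such shape, so the obstruction of Theorem 2 is global.

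## 6. Conclusions

We have determined all frequency patterns that a Lipschitz gradient can maintain on $\mathrm{SO}(p)$. Two stable homotopy groups give the restrictions, and cross products together with a Hamiltonian deformation realize every remaining pattern. As a consequence, the variable length in Fiori's parameter space permits exact sampled gradient learning precisely in the shapes of Theorem 4.

We have not settled whether the same lists hold for criteria that are only $C^1$. Nor have we determined for which other compact groups the condition of Theorem 1 is sufficient.
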